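# A SHARP THRESHOLD FOR THE VANISHING DISCOUNT LIMIT IN DENUMERABLE STATE CONTINUOUS TIME MARKOV DECISION PROCESSES UNDER BATHER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Zhu solved the average cost optimality equation, for unbounded cost and transition rates, by taking a subsequence of vanishing discount rates. We study when the subsequence is needed. We work under their assumptions, with costs tending to infinity and some additional tail conditions, and attach an index $\kappa$ to the series condition of Bather that they use. If $\kappa<1$, the whole family of relative discounted values converges, without any irreducibility. The normalized discounted value differs from the optimal average cost by $O(\alpha^s)$ whenever $0<s\le1$ and $s\kappa<1$. For all sufficiently regular data with $\kappa\ge1$, we construct a model in which no exponent above $1/\kappa$ is possible. If the permitted length of upward jumps is at least two, its relative values also fail to converge. For the same regular data, we find the best logarithmic order of accuracy with which the first $n$ states determine the optimal average cost.

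## 1. Introduction

The average cost optimality equation (OE) of a continuous time Markov decision process (CTMDP) is usually solved by letting the discount rate $\alpha$ tend to zero in the relative values $u_\alpha(i)=V^*_\alpha(i)-V^*_\alpha(k_0)$. On an infinite state space this is a compactness argument. It does not say whether $u_\alpha$ converges, or how well a small discount rate approximates the average problem. We consider these questions for denumerable CTMDP with unbounded costs and possibly unbounded transition rates.

For finite models, convergence goes back to Blackwell [3]. It was extended to denumerable models by Dekker and Hordijk [8], and in continuous time by Prieto-Rumeau and Hernández-Lerma [11], under hypotheses strong enough to give a Laurent expansion. Sennott [13] assumed only bounds on $u_\alpha$, and worked with subsequences. For unbounded rates, Bather [2] showed that an unbounded solution of the OE yields an optimal policy if it obeys a growth condition involving a divergent series. Guo and Zhu [10] combined the conditions of Sennott and Bather and constructed such a solution, again along a subsequence. Further existence theorems were given by Guo and Rieder [9], Zhang [15], and Cao and Xie [5].

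When the normalized solution of the OE is unique, convergence follows from compactness. The difficult case is that of several solutions. Davini, Fathi, Iturriaga and Zavidovique [6] settled it for convex Hamilton–Jacobi equations, and Davini and Ishii [7] allowed a jump generator, but both results concern compact spaces. Ziliotto [16] gave a counterexample with a nonconvex Hamiltonian. Cannarsa, Gaubert, Mendico and Quincampoix [4] derived the rate $O(\alpha)$ from a bounded solution on a compact space. Finite approximations of average CTMDP were studied by Prieto-Rumeau and Lorenzo [12] under ergodicity conditions. We know of no sharp convergence criterion or rate in the setting of [10], where the solution is unbounded and there may be several recurrent classes.

Our aim is to show that Bather's series supplies both. His condition reads $r(j,a)\ge Q(j)h(j)\phi_j$ with $\sum_j\phi_j=\infty$, where $h$ bounds the relative values and $Q(j)$ is the largest transition rate at $j$. Upward jumps longer than a fixed integer $d$ must have exponentially small weight. Put

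$$\kappa=\limsup_{j\to\infty}\frac{d\,\log^+\big(1/(Q(j)\phi_j)\big)}{\phi_0+\cdots+\phi_j}. \tag{1.1}$$

We assume the conditions of [10] together with Assumption D below, which holds in both examples of that paper. Theorem 1 then gives the following.

- If $\kappa<1$, the whole family $u_\alpha$ converges.
- The error in $\alpha V^*_\alpha(i)$ is $O(\alpha^s)$ for $0<s\le1$ with $s\kappa<1$.
- A linear program on the states $0,\dots,n$ gives the optimal average cost within $\exp\{-(1-o(1))(\phi_0+\dots+\phi_n)/d\}$.

Theorem 2 shows that both exponents are best possible, and that for $d\ge2$ the first statement fails whenever $\kappa\ge1$. It applies to all prescribed data with $\phi_0\le1$, $Q(j)\phi_j$ nonincreasing and $Q(j)=O(j^\sigma)$ for some $\sigma<1$. For instance, let $Q(j)=1$ for large $j$, $\phi_j=c/(j+c)$ and $d\ge2$. Then the subsequence can be dropped for all models satisfying our assumptions if and only if $c>d$.

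Three ideas are borrowed. Summing the OE over an initial segment of the states comes from [2, 10]. Turning a bound of a tail by a boundary flux into exponential decay is familiar from Saint-Venant estimates [14]. Identifying the limit through minimizing measures follows [6].

Section 2 gives the model and assumptions. Section 3 contains the main estimate, and Section 4 the convergence theorem. The examples showing sharpness are constructed in Section 5.

## 2. Model, notation and definitions

The state space is $S=\{0,1,\dots\}$, each action set $A(i)$ is finite, and $K=\{(i,a):i\in S,\ a\in A(i)\}$. The cost rate $r$ is nonnegative. The transition rates $q(j\mid i,a)$ are finite and conservative. We write

$$q(i,a)=-q(i\mid i,a),\qquad Q(i)=\max_{a\in A(i)}q(i,a),\qquad L^av(i)=\sum_jq(j\mid i,a)v(j).$$

Let $F$ be the set of deterministic stationary policies. For $f\in F$, let $p_{ij}(t,f)$ be the minimal transition function, $R_\alpha(f)$ its resolvent, and $r_f(j)=r(j,f(j))$. Define

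$$V_\alpha(f,\cdot)=R_\alpha(f)r_f,\qquad V^*_\alpha=\inf_{f\in F}V_\alpha(f,\cdot),\qquad \bar V(f,i)=\liminf_{T\to\infty}\frac1T\int_0^T\sum_jp_{ij}(t,f)r_f(j)\,dt.$$

Fix $k_0\in S$ and put $u_\alpha=V^*_\alpha-V^*_\alpha(k_0)$. The first two assumptions are those of [10], where $d$ is called $\bar w$.

**ASSUMPTION A.** *There are functions $w_1,\dots,w_m\ge0$, with sum $W\ge1$, such that*

(i) *$L^aw_n\le w_{n+1}$ for $n<m$, and $L^aw_m\le0$, on $K$;*

(ii) *$r(i,a)\le MW(i)$ on $K$ for some constant $M$;*

(iii) *$\int_0^t\sum_jp_{ij}(s,f)q(j,f(j))W(j)\,ds<\infty$ for all $i$, $t$ and $f$.*

**ASSUMPTION B.** *There are a sequence $\alpha_n\downarrow0$, a function $h\ge0$, a nonincreasing positive sequence $\{\phi_j\}$ with $\sum_j\phi_j=\infty$, an integer $d\ge1$, and constants $N^*,\bar u,\bar v,C_0$ and $\beta\in(0,1)$, such that*

(i) *$N^*\le u_{\alpha_n}\le h$ for all $n$;*

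(ii) *$L^ah(i)<\infty$ on $K$;*

(iii) *$r(j,a)\ge Q(j)h(j)\phi_j$ for $j\ge\bar u$;*

(iv) *$q(k\mid j,a)h(k)\le C_0\beta^k$ for $j>\bar v$ and $k>j+d$.*

**ASSUMPTION D.** (i) *$\min_ar(j,a)\to\infty$ as $j\to\infty$;*

(ii) *$h(j)\to\infty$ and $\phi_j\to0$;*

(iii) *the inequality in B(iv) also holds for $j\le\bar v$.*

**REMARK 1.** Condition D(i) is Assumption C(i) of [10]. Conditions D(ii) and D(iii) are additional. One can always make $\phi_j\to0$ by decreasing $\phi_j$. Condition D(iii) holds, with a larger $C_0$, if each state $j\le\bar v$ has finitely many successors.

Throughout, we put

$$\psi_j=Q(j)\phi_j,\qquad x_j=(\phi_0+\dots+\phi_j)/d.$$

Thus $x_j$ increases strictly to infinity, and $\kappa=\limsup_j\log^+(1/\psi_j)/x_j\in[0,\infty]$. We use $1/0=\infty$ and $1/\infty=0$.

**LEMMA 1** ([10, Lemmas 1 and 3, Theorem 1]). (i) *Under A(i),*

$$\sum_jp_{ij}(t,f)W(j)\le W(i)\sum_{n=0}^{m-1}t^n/n!.$$

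(ii) *Under Assumption A, every $p(t,f)$ is honest, and some $f^*_\alpha\in F$ attains $V_\alpha^*$ at all states. Moreover, $V^*_\alpha$ is the unique function $V$ with $V/W$ bounded that satisfies*

$$\alpha V(i)=\min_{a\in A(i)}\{r(i,a)+L^aV(i)\},\qquad i\in S. \tag{2.1}$$

(iii) *Under Assumptions A, B and D(i), along a subsequence of $\{\alpha_n\}$ we have $\alpha V^*_\alpha(i)\to g^*$ and $u_\alpha(i)\to u^*(i)$ for all $i$. The constant $g^*$ equals $\min_f\bar V(f,i)$ for every $i$, and $v=u^*$ solves the OE*

$$g^*=\min_{a\in A(i)}\{r(i,a)+L^av(i)\},\qquad i\in S. \tag{2.2}$$

We also use the standard minimality properties of the resolvent [1, Chapter 2]. The function $R_\alpha(f)r_f$ is the smallest $v\ge0$ such that $\alpha v(i)\ge r_f(i)+L^{f(i)}v(i)$ for all $i$. For a probability $\mu$ on $S$, the measure $\nu=\alpha\mu R_\alpha(f)$ satisfies

$$\big(\alpha+q(k,f(k))\big)\nu_k=\alpha\mu_k+\sum_{j\ne k}\nu_jq(k\mid j,f(j)),\qquad k\in S. \tag{2.3}$$

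It is the smallest nonnegative measure satisfying (2.3) with $\ge$ in place of equality.

## 3. Discounted occupation measures

In Sections 3 and 4, Assumptions A, B and D are in force. Put $v_\alpha=V^*_\alpha-g^*/\alpha$. Apply the first minimality property to $g^*/\alpha+u^*-N^*$ and a policy attaining the minimum in (2.2). This gives

$$v_\alpha\le u^*-N^*\le h-N^*\qquad\text{for every }\alpha>0. \tag{3.1}$$

We call $v$ a *subsolution* if $v$ is bounded below, $v-h$ is bounded above, and $g^*\le r(i,a)+L^av(i)$ on $K$. Adding a constant preserves this property, and $u^*-N^*$ is a nonnegative subsolution. For a measure $\nu$ on $K$, we write $\nu_j=\sum_a\nu(j,a)$ and denote integrals by $\nu(\cdot)$.

The next lemma chooses a level, depending on $\nu$, at which the OE can be cut off with small error.

**LEMMA 2.** *Let $v\ge0$ be a subsolution, and let $i\in S$, $T>0$ and $0<\theta<1$. There are $n_0\ge i$ and $C$ with the following property. For every probability $\nu$ on $K$ with $\nu(r)\le T$, and every $\epsilon\in(0,1]$, there is $n\ge n_0$ such that*

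(i) *$\epsilon\le Ce^{-\theta x_{n+d}}$;*

(ii) *$\sum_{j\ge k}\nu_j\psi_jv(j)\le Ce^{-\theta x_k}$ for $n_0<k\le n+d$;*

(iii) *if $\alpha\ge0$ and*

$$\sum_{j,a}\nu(j,a)q(k\mid j,a)\le\alpha(\nu_k-\delta_{ik}) \tag{3.2}$$

*for all $k\le n+d$, then*

$$g^*-\nu(r)\le\epsilon+\alpha\Big(\sum_{k\le n+d}\nu_kv(k)-v(i)\Big). \tag{3.3}$$

**PROOF.** By D(i) and D(ii), for large $k$ we have $r(k,a)-g^*\ge\sqrt\theta\,r(k,a)$ and $h(k)\ge\sqrt\theta\,v(k)$. By B(iii), we can therefore choose $n_0\ge i$ so that

$$r(k,a)-g^*\ge\theta\psi_kv(k),\qquad v(k)\le2h(k)\qquad(k>n_0,\ a\in A(k)). \tag{3.4}$$

For $n\ge n_0$ put

$$t_n=\sum_{j>n}\sum_a\nu(j,a)\big(r(j,a)-g^*\big),\qquad \Lambda_n=\sum_{k=n+1}^{n+d}\nu_kQ(k)v(k).$$

Then $0\le t_n\le T$. By (3.4) and the monotonicity of $\phi$,

$$t_n-t_{n+d}\ge\theta\phi_{n+d}\Lambda_n. \tag{3.5}$$

Let $C_1=2C_0/(1-\beta)$, $n_l=n_0+ld$ and $z_l=t_{n_l}+\epsilon$. Call $l\ge0$ *good* if

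$$\Lambda_{n_l}+C_1\beta^{n_l}\le z_l. \tag{3.6}$$

If $l$ is not good, then (3.5) gives

$$z_{l+1}\le z_l-\theta\phi_{n_{l+1}}(z_l-C_1\beta^{n_l})\le e^{-\theta\phi_{n_{l+1}}}z_l+\phi_0C_1\beta^{n_l}.$$

Put $\Gamma_l=\exp(\theta\sum_{p=1}^l\phi_{n_p})$. If none of $0,\dots,l-1$ is good, it follows that

$$\Gamma_lz_l\le T+1+\phi_0C_1\sum_{p\ge0}\beta^{n_p}\Gamma_{p+1}.$$

The series converges, because $\phi_j\to0$ implies $\log\Gamma_p=o(p)$. Also $\phi_{n_p}\ge x_{n_{p+1}}-x_{n_p}$, so $\Gamma_l\ge\exp\{\theta(x_{n_{l+1}}-x_{n_1})\}$. Hence, for such $l$,

$$z_l\le C_2e^{-\theta x_{n_{l+1}}}, \tag{3.7}$$

where $C_2$ does not depend on $\nu$ or $\epsilon$. Since $z_l\ge\epsilon$ and $x_j\to\infty$, a good index exists. Let $l$ be the first one, and take $n=n_l$ and $C=C_2/\theta$.

(i) This follows from (3.7).

(ii) Choose $p\le l$ with $n_p<k\le n_{p+1}$. By (3.4) and (3.7),

$$\theta\sum_{j\ge k}\nu_j\psi_jv(j)\le t_{n_p}\le C_2e^{-\theta x_k}.$$

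(iii) Put $J_k=\sum_{j\le n}\sum_a\nu(j,a)q(k\mid j,a)$. Summing the subsolution inequality over $j\le n$, we obtain

$$g^*-\nu(r)+t_n=\sum_{j\le n}\sum_a\nu(j,a)\big(g^*-r(j,a)\big)\le\sum_kJ_kv(k).$$

The terms of (3.2) omitted from $J_k$ are nonnegative, except those with $j=k$. Therefore

$$J_k\le\alpha(\nu_k-\delta_{ik})\quad(k\le n),\qquad J_k\le(\alpha+Q(k))\nu_k\quad(n<k\le n+d).$$

For $k>n+d$, conditions B(iv), D(iii) and (3.4) give $J_kv(k)\le2C_0\beta^k$. Thus

$$g^*-\nu(r)+t_n\le\alpha\Big(\sum_{k\le n+d}\nu_kv(k)-v(i)\Big)+\Lambda_n+C_1\beta^n,$$

and (3.6) yields (3.3). ∎

For a fixed initial state $i$, define

$$\nu^\alpha(j,a)=\alpha R_\alpha(f^*_\alpha)_{ij}\,\mathbf 1\{a=f^*_\alpha(j)\}.$$

This is a probability on $K$. By (2.3), it satisfies (3.2) with equality for every $k$. By (3.1),

$$\nu^\alpha(r)=\alpha V^*_\alpha(i)\le g^*+\alpha(h(i)-N^*). \tag{3.8}$$

Let $\mathcal M$ be the set of probabilities $\mu$ on $K$ that are carried by the graph of some $f\in F$ and satisfy

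$$\mu(r)\le g^*,\qquad\sum_{j,a}\mu(j,a)q(k\mid j,a)\le0\quad(k\in S). \tag{3.9}$$

**LEMMA 3.** (i) *Every sequence of discount rates tending to zero has a subsequence along which $\nu^\alpha$ converges pointwise to a member of $\mathcal M$.*

(ii) *$\mu(v_\alpha)\le0$ for all $\mu\in\mathcal M$ and $\alpha>0$.*

**PROOF.** (i) By (3.8) and D(i), the measures $\nu^\alpha$, $\alpha\le1$, are tight. Choose a subsequence along which $\nu^\alpha$ tends to a probability $\mu$ and $f^*_\alpha$ tends pointwise to some $f$. Then $\mu$ is carried by the graph of $f$. Fatou's lemma, applied to (3.8) and to the sum in (2.3), gives (3.9).

(ii) Identify $\mu$ with its marginal on $S$. By (3.9), $\nu=\mu$ satisfies (2.3) with $\ge$. Hence $\alpha\mu R_\alpha(f)\le\mu$, and

$$\alpha\mu(V^*_\alpha)\le\alpha\mu R_\alpha(f)r_f\le\mu(r)\le g^*.\qquad∎$$

## 4. Average criterion

Let $\mathcal V$ be the set of subsolutions $v$ with $\mu(v)\le0$ for every $\mu\in\mathcal M$.

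Let $g_n$ be the minimum of $\nu(r)$ over probabilities $\nu$ on $\{(j,a)\in K:j\le n\}$ satisfying

$$\sum_{j\le n}\sum_a\nu(j,a)q(k\mid j,a)\le0,\qquad k=0,\dots,n. \tag{4.1}$$

This finite linear program uses only the data at the states $0,\dots,n$.

**THEOREM 1.** *Suppose that Assumptions A, B and D hold.*

(i) *If $0<s\le1$ and $s\kappa<1$, then for each $i$ there is $C_i$ such that*

$$|\alpha V^*_\alpha(i)-g^*|\le C_i\alpha^s,\qquad0<\alpha\le1.$$

(ii) *If $\kappa<1$, then $V^*_\alpha-g^*/\alpha$ converges pointwise as $\alpha\downarrow0$. Its limit $v^*$ solves (2.2) and is the largest element of $\mathcal V$. In particular, $u_\alpha\to v^*-v^*(k_0)$.*

(iii) *For any value of $\kappa$ and any $\theta\in(0,1)$, there is $C$ such that $0\le g^*-g_n\le Ce^{-\theta x_n}$ for all large $n$.*

**PROOF.** (i) By (3.1), we need only bound $g^*-\alpha V^*_\alpha(i)$ from above. Choose $\theta\in(s\kappa,1)$. If $s<1$, put $\gamma=\theta/s$. If $s=1$, choose $\gamma\in(\kappa,\theta)$. In both cases $\gamma>\kappa$.

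Let $v\ge0$ be any subsolution. By (3.8), Lemma 2 applies to all $\nu^\alpha$, $\alpha\le1$, with the same $n_0$ and $C$. Choose an integer $p_0\ge0$ such that $x_k\ge p_0$ implies both $k>n_0$ and $1/\psi_k\le e^{\gamma x_k}$. For integers $p\ge p_0$ we have

$$\sum_{\substack{k\le n+d\\ p\le x_k<p+1}}\nu^\alpha_kv(k)\le Ce^\gamma e^{(\gamma-\theta)p}. \tag{4.2}$$

Indeed, if the range of summation is nonempty, apply Lemma 2(ii) at its smallest element. The finitely many states with $x_k<p_0$ contribute a bounded amount to the sum in (3.3).

If $s=1$, take $\epsilon=\alpha^2$. Since $\gamma<\theta$, (4.2) bounds the sum in (3.3) uniformly in $\alpha$. The claim follows.

If $s<1$, take $\epsilon=\alpha^s$. Now $\gamma>\theta$, and only integers $p\le x_{n+d}$ contribute. By (4.2) and Lemma 2(i),

$$\sum_{k\le n+d}\nu^\alpha_kv(k)\le C'e^{(\gamma-\theta)x_{n+d}}\le C''\epsilon^{1-\gamma/\theta}=C''\alpha^{s-1}.$$

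Then (3.3) gives $g^*-\alpha V^*_\alpha(i)\le(1+C'')\alpha^s$.

(ii) The set $Z=\{j:\min_ar(j,a)<g^*\}$ is finite. The number $v_\alpha(i)$ is the expected discounted integral of $r-g^*$ under $f^*_\alpha$, and the integrand is nonnegative until $Z$ is reached. Hence, by the strong Markov property,

$$v_\alpha(i)\ge\min\big(\{0\}\cup\{v_\alpha(j):j\in Z\}\big).$$

Together with (3.1) and part (i) for $s=1$, this gives a constant $N$ such that

$$-N\le v_\alpha\le h-N^*,\qquad0<\alpha\le1. \tag{4.3}$$

Thus every sequence $\alpha\to0$ has a subsequence along which $v_\alpha$ converges pointwise. By (2.1),

$$g^*+\alpha v_\alpha(i)=\min_a\{r(i,a)+L^av_\alpha(i)\}.$$

By (4.3), B(ii) and dominated convergence, each limit point solves (2.2). By Lemma 3(ii) and Fatou's lemma, it belongs to $\mathcal V$. It therefore suffices to prove

$$\liminf_{\alpha\downarrow0}v_\alpha(i)\ge v(i)\qquad(v\in\mathcal V,\ i\in S). \tag{4.4}$$

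Choose $N'$ with $\tilde v=v+N'\ge0$. Take a sequence of discount rates that realizes the lower limit and along which $\nu^\alpha\to\mu\in\mathcal M$. Fix $\kappa<\gamma<\theta<1$ and apply Lemma 2 to $\tilde v$ with $\epsilon=\alpha^2$. Dividing (3.3) by $\alpha$, we get

$$v_\alpha(i)\ge\tilde v(i)-\alpha-\sum_{k\le n+d}\nu^\alpha_k\tilde v(k),$$

where $n$ depends on $\alpha$. By (4.2), for every integer $p\ge p_0$ the last sum is at most

$$\sum_{k:\,x_k<p}\nu^\alpha_k\tilde v(k)+C'e^{(\gamma-\theta)p}.$$

Let $\alpha\to0$ along the sequence, and then let $p\to\infty$. The upper limit of the sum is at most $\mu(\tilde v)\le N'$. This proves (4.4).

(iii) Take $\mu\in\mathcal M$, which exists by Lemma 3. For large $n$, its normalized restriction to $\{j\le n\}$ satisfies (4.1). This restriction has cost at most $g^*$, since $r\ge g^*$ at the discarded states. So $g_n\le g^*$.

Apply Lemma 2 with $v=u^*-N^*$, $i=0$ and $T=g^*+1$. Let $\nu$ attain $g_n$ and take $\epsilon=Ce^{-\theta x_n}$, which is at most $1$ for large $n$. By Lemma 2(i), the resulting level $n'$ satisfies $n'+d\le n$. Hence (4.1) allows us to use (3.3) with $\alpha=0$, and $g^*-g_n\le\epsilon$. ∎

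## 5. Examples

In this section we show that Theorem 1 is sharp. Fix an integer $d\ge1$ and positive sequences $\{\phi_j\}$ and $\{\lambda_j\}$ such that

$$1\ge\phi_j\downarrow0,\quad\sum_j\phi_j=\infty,\quad\lambda_j\phi_j\text{ is nonincreasing},\quad\lambda_j=O(j^\sigma)\text{ for some }\sigma\in[0,1). \tag{5.1}$$

Here we put $\psi_j=\lambda_j\phi_j$ and define $x_j$ and $\kappa$ as before. A model is called *admissible* if it has the following properties:

- it satisfies Assumptions A, B and D with these $d$ and $\phi$, and with $k_0=0$;
- the bounds in B(i) hold for all $\alpha\in(0,1]$;
- $Q(j)=\lambda_j$ for $j\ge2$;
- each state has at most two actions, and no upward jump is longer than $d$.

**THEOREM 2.** *Let (5.1) hold.*

(i) *If $\kappa\ge1$, there is an admissible model in which, for every $i$ and every $s>1/\kappa$,*

$$\liminf_{\alpha\downarrow0}\big(V^*_\alpha(i)-g^*/\alpha\big)=-\infty,\qquad\limsup_{\alpha\downarrow0}\alpha^{-s}\big(g^*-\alpha V^*_\alpha(i)\big)=\infty.$$

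(ii) *If $\kappa\ge1$ and $d\ge2$, this model can be chosen so that both $1$ and $-1$ are limit points of $u_\alpha(1)$ as $\alpha\downarrow0$.*

(iii) *For any $\kappa$, there are admissible models $\mathsf M,\mathsf M_1,\mathsf M_2,\dots$, with common $h$, $N^*$ and $W$, such that $\mathsf M_n$ and $\mathsf M$ have the same data at the states $0,\dots,n$, and*

$$g^*(\mathsf M)-g^*(\mathsf M_n)\ge e^{-(1+o(1))x_n}.$$

By part (iii), no method that reads only the data at the states $0,\dots,n$ can achieve the bound of Theorem 1(iii) with $\theta>1$ uniformly over these models. All three parts use the following family.

**EXAMPLE 1.** Let $H=\{0,1\}$ if $d\ge2$, and $H=\{0\}$ if $d=1$. For $e\in H$, call $\{e+d,e+2d,\dots\}$ the *ray* of $e$. For $j\notin H$, put $e(j)=e$ if $j$ lies on the ray of $e$, and $e(j)=0$ if it lies on no ray.

For $j\notin H$, choose a nondecreasing sequence $c_j\ge1$ tending to infinity, and numbers

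$$\eta_j\in[\eta^0_j,1),\qquad\text{where }\eta_j^0=\phi_jc_j/(c_j+1).$$

Put $y=0$ on $H$ and

$$y(j)=\frac{c_j+1}{\psi_j},\qquad q_j=\frac{c_j}{\eta_jy(j)}=\lambda_j\frac{\eta^0_j}{\eta_j}\le\lambda_j\qquad(j\notin H).$$

The function $y$ is nondecreasing and tends to infinity. Finally, choose

$$0\le p_j\le(1-\eta_j)\,y(j)/y(j+d). \tag{5.2}$$

We call the model *full* if the upper bound is attained for all $j\notin H$. With $g=3+2\psi_0$, the actions are as follows.

| State | Action | Cost rate | Transitions |
|---|---|---|---|
| $e\in H$ | $0$ | $g-1$ | to $e+d$ at rate $1/y(e+d)$ |
| $e\in H$, if $d\ge2$ | $1$ | $g+1$ | to $1-e$ at rate $1$ |
| $j\notin H$ | $0$ | $g+c_j$ | to $j+d$ at rate $q_jp_j$; to $e(j)$ at rate $q_j(1-p_j)$ |
| $j\notin H$ | $1$ | $g+2(\lambda_j+1)y(j)$ | to $e(j)$ at rate $\lambda_j$ |

The last action serves only to make $Q(j)=\lambda_j$. We establish four properties.

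(1) *Assumption A holds.* Put $Y_l(j)=1+(j+1)^{l(1-\sigma)}y(j)$ for $l\ge0$. For $j\notin H$ we have $L^1Y_l(j)\le0$, and (5.2) gives

$$L^0Y_l(j)\le\lambda_jy(j)\big[(j+d+1)^{l(1-\sigma)}-(j+1)^{l(1-\sigma)}\big].$$

Since $H$ is finite and $\lambda_j=O(j^\sigma)$, there are constants $C_l$, independent of $\{p_j\}$, such that

$$L^aY_l\le C_lY_{l-1}\quad(l\ge1),\qquad L^aY_0\le1.$$

Hence suitable positive multiples of $Y_l,\dots,Y_0,1$ satisfy A(i), and their sum $W$ lies between $Y_l$ and a multiple of $Y_l$.

Take $l$ with $l(1-\sigma)\ge\sigma$. Then A(ii) holds, because $c_j\le\psi_0y(j)$. Since $y\ge2/\psi_0$ off $H$, the product $Q(j)W(j)$ is at most a multiple of $Y_{2l}(j)$. Lemma 1(i), applied to the chain starting with $Y_{2l}$, gives A(iii).

(2) *The cost of the policy $f_0\equiv0$.* Start at $j\notin H$, and let $\tau$ be the hitting time of $H$. For $k=j,j+d,\dots$, let $P_k$ be the probability of visiting $k$ before $\tau$. By (5.2),

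$$P_kc_k/q_k=P_k\eta_ky(k)\le P_ky(k)-P_{k+d}y(k+d). \tag{5.3}$$

It follows that $P_k\to0$, that the process enters $H$ at $e(j)$, and that

$$E_j\int_0^\tau c_{X_t}\,dt\le y(j),\qquad E_j\tau\le y(j)/c_j. \tag{5.4}$$

For $e\in H$, put $\rho=1/y(e+d)$ and

$$D_e(\alpha)=\frac g\alpha-V_\alpha(f_0,e),\qquad G_e(\alpha)=1-\rho E_{e+d}\int_0^\tau e^{-\alpha t}c_{X_t}\,dt.$$

Conditioning on the first return to $e$ gives

$$D_e(\alpha)\big[\alpha+\rho E_{e+d}(1-e^{-\alpha\tau})\big]=G_e(\alpha).$$

By (5.4), $G_e\ge0$ and the bracket lies in $[\alpha,2\alpha]$. Hence

$$0\le\frac{G_e(\alpha)}{2\alpha}\le D_e(\alpha)\le\frac{G_e(\alpha)}\alpha. \tag{5.5}$$

(3) *The model is admissible.* Let $0<\alpha\le1$. Let $\tilde V_\alpha$ be the optimal value when action $1$ is deleted outside $H$. All costs are at least $g-1$, so (5.5) gives

$$g-1\le\alpha\tilde V_\alpha(e)\le g\qquad(e\in H).$$

For $j\notin H$, we then obtain from (5.4)

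$$\tilde V_\alpha(j)-\tilde V_\alpha(e(j))=E_j\int_0^\tau e^{-\alpha t}\big(g+c_{X_t}-\alpha\tilde V_\alpha(e(j))\big)dt\in\big[0,(1+1/c_j)y(j)\big]. \tag{5.6}$$

Consequently

$$r(j,1)+L^1\tilde V_\alpha(j)\ge g+2y(j)\ge\alpha\tilde V_\alpha(j).$$

So $\tilde V_\alpha$ solves (2.1) for the whole model, and $\tilde V_\alpha=V^*_\alpha$ by Lemma 1(ii).

If $d\ge2$, action $1$ in (2.1) gives $V^*_\alpha(e)-V^*_\alpha(1-e)\le g+1-\alpha V_\alpha^*(e)\le2$. Therefore B(i) holds for all $\alpha\le1$ with

$$N^*=-2,\qquad h=2\ \text{ on }H,\qquad h(j)=2+(1+1/c_j)y(j)\quad(j\notin H).$$

For $j\notin H$,

$$Q(j)h(j)\phi_j=2\psi_j+c_j+2+1/c_j\le g+c_j\le r(j,a),$$

which is B(iii). Each state has finitely many successors, and upward jumps are at most $d$. So B(ii), B(iv) and D(iii) hold. Conditions D(i) and D(ii) follow from $c_j\to\infty$ and (5.1).

(4) *Estimates for a full model.* Sums and products here run over the ray of $e$. Put $\omega_j=\prod_{l<j}(1-\eta_l)$. Then $\omega_j\to0$, since $\eta_l\ge\phi_l/2$ and $\phi$ is monotone with divergent sum. Starting from $e+d$, we have $\rho P_jy(j)=\omega_j$ and equality in (5.3). Hence

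$$G_e(\alpha)=\sum_j(\omega_j-\omega_{j+d})\Big(1-\prod_{l\le j}\frac{q_l}{q_l+\alpha}\Big).$$

The weights $\omega_j-\omega_{j+d}$ sum to one. So $G_e(\alpha)\to0$, and thus $\alpha D_e(\alpha)\to0$, as $\alpha\to0$.

Fix $n$ on the ray. The last factor in the sum is at least $\alpha/(q_n+\alpha)$ for $j\ge n$, and at most $\alpha\sum_{l\le n}1/q_l$ for $j\le n$. By (5.5),

$$\frac{\omega_n}{2(q_n+\alpha)}\le D_e(\alpha)\le\sum_{l\le n}\frac1{q_l}+\frac{\omega_{n+d}}\alpha. \tag{5.7}$$

Let $\alpha\le1$. If $d=1$, then $V^*_\alpha(0)-g/\alpha=-D_0(\alpha)$. If $d\ge2$, only four policies need to be compared, by (3). The one using action $1$ at both states of $H$ costs $(g+1)/\alpha$ from $H$ and is not optimal. The other three give

$$V^*_\alpha(e)-\frac g\alpha=\min\Big\{-D_e(\alpha),\ \frac{1-D_{1-e}(\alpha)}{1+\alpha}\Big\}. \tag{5.8}$$

In either case $\alpha V^*_\alpha(e)\to g$, so $g^*=g$ in a full model.

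**PROOF OF THEOREM 2.** We use two consequences of (5.1).

- The sum of $\phi_l$ over the states $l\le n$ of a ray is at most $x_n$, because $d\phi_l\le\phi_{l-d+1}+\dots+\phi_l$.
- The upper limit defining $\kappa$ is unchanged when taken along a ray, because $\psi$ is nonincreasing and $x_{j+d}-x_j\le1$.

(i) We construct a full model in stages $k=1,2,\dots$. At each stage one ray receives a state with a very long holding time. On the other ray, almost all of the remaining weight $\omega$ is removed.

Let $a_1$ be the first state outside $H$. Stage $k$ fixes the parameters on an interval $a_k\le j<a_{k+1}$. There we put $c_j=k$ and $\eta_j=\eta_j^0$, except for $\eta$ at the one or two states chosen below.

If $d=1$, put $e_k=0$ and $B_k=0$. If $d\ge2$, let $e_k\in\{0,1\}$ have the parity of $k$, and let $b$ be the first state $\ge a_k$ on the ray of $1-e_k$. Put

$$B_k=\frac{k+1}{\psi_b}+\sum_{l<b}\frac1{q_l},$$

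where the sum is over that ray. This number is determined by the earlier stages. For any choice of $\eta_b$ we shall have $1/q_b\le y(b)=(k+1)/\psi_b$, so $\sum_{l\le b}1/q_l\le B_k$.

Suppose provisionally that $\eta_l=\phi_lk/(k+1)$ for all $l\ge a_k$ on the ray of $e_k$. Since $\phi_l\to0$, along this ray

$$\log(1/\omega_n)\le\Big(\frac k{k+1}+o(1)\Big)x_n.$$

Put

$$s_k=\frac k{(k+1)\kappa}+\frac1{k+2}.$$

Since $\kappa\ge1$, we have $s_k<1$, $s_k\to1/\kappa$ and $\psi_n\to0$. Along a subsequence of the ray, $\log(1/\psi_n)/x_n\to\kappa$. So we can choose $n\ge a_k$ on the ray with

$$\omega_n\ge\psi_n^{s_k},\qquad\psi_n\le1/k,\qquad\phi_n\le1/2,\qquad\psi_n^{s_k-1}\ge6(2B_k+3+k).$$

Now set $\alpha_k=\psi_n$ and $\eta_n=1/2$. This leaves $\omega_n$ unchanged and gives $q_n\le2\alpha_k$. If $d\ge2$, also set $\eta_b=\max\{\eta^0_b,1-\alpha_k\}$, so that $\omega_{b+d}\le\alpha_k$. Let $a_{k+1}$ be the first integer above the chosen states. This completes stage $k$.

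Whatever is done at later stages, (5.7) gives

$$D_{e_k}(\alpha_k)\ge\tfrac16\alpha_k^{s_k-1}\ge2B_k+3+k, \tag{5.9}$$

and, if $d\ge2$,

$$D_{1-e_k}(\alpha_k)\le B_k+1. \tag{5.10}$$

By (5.9) and the bounds on $u_\alpha$ in (3),

$$v_{\alpha_k}(i)\le h(i)+2-\tfrac16\alpha_k^{s_k-1}\longrightarrow-\infty.$$

In particular, $g^*-\alpha_kV^*_{\alpha_k}(i)\ge\alpha_k^{s_k}/12$ for large $k$. Since $\alpha_k\to0$ and $s_k\to1/\kappa$, part (i) follows.

(ii) Write $e=e_k$ and $\alpha=\alpha_k\le1$. By (5.9) and (5.10), $D_e(\alpha)\ge2D_{1-e}(\alpha)+1$. Hence (5.8) gives

$$v_\alpha(e)=-D_e(\alpha),\qquad v_\alpha(1-e)=\frac{1-D_e(\alpha)}{1+\alpha}.$$

By (4),

$$V^*_\alpha(1-e)-V^*_\alpha(e)=\frac{1+\alpha D_e(\alpha)}{1+\alpha}\longrightarrow1\qquad(k\to\infty).$$

Thus $u_{\alpha_k}(1)$ tends to $1$ along even $k$ and to $-1$ along odd $k$.

(iii) Let $\mathsf M$ be the full model with $c_j=j$ and $\eta_j=\eta^0_j$. Let $b$ be the first state above $n$ on the ray of $0$, and obtain $\mathsf M_n$ by replacing $p_b$ with $0$. By (1) and (3), these models are admissible with common $h$, $N^*$ and $W$.

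In $\mathsf M_n$ we have $\rho E_d\int_0^\tau c_{X_t}dt=1-\omega_{b+d}$, so $G_0(\alpha)\ge\omega_{b+d}$. By (5.5), $\alpha V^*_\alpha(0)\le g-\omega_{b+d}/2$ for all $\alpha$. Hence

$$g^*(\mathsf M)-g^*(\mathsf M_n)\ge\omega_{b+d}/2.$$

Since $\eta_l\le\phi_l\to0$, we have $\log(1/\omega_{b+d})\le(1+o(1))x_n$. This proves (iii). ∎

**EXAMPLE 2.** Let $\phi_j=c/(j+c)$ and $\lambda_j=(j+c)^\sigma$, where $c>0$ and $0\le\sigma<1$. Then (5.1) holds, $x_n\sim(c/d)\log n$, and $\kappa=d(1-\sigma)/c$. Theorems 1 and 2 give the following conclusions.

(1) The functions $V^*_\alpha-g^*/\alpha$ have a finite limit in every admissible model if and only if $c>d(1-\sigma)$.

(2) For $d\ge2$, the functions $u_\alpha$ converge in every admissible model if and only if $c>d(1-\sigma)$.

(3) If $c\le d(1-\sigma)$, the supremum of the exponents $s$ such that $\alpha V_\alpha^*(i)-g^*=O(\alpha^s)$ in every admissible model is $c/(d(1-\sigma))$.

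(4) The linear program (4.1) has error at most $n^{-c/d+o(1)}$. Two admissible models that agree on the states $0,\dots,n$ can have optimal costs differing by at least $n^{-c/d-o(1)}$.

**REMARKS.** 2. In the controlled birth and death model of [10, Example 2], $Q(j)$ grows linearly and $\phi_j$ is a multiple of $1/(j+1)$. Hence $\kappa=0$, and Theorem 1(ii) applies.

3\. The sharpness in Theorem 2 concerns the class of models with given $d$, $\phi$ and $Q$. A particular model with $\kappa\ge1$ may behave better. For $d=1$ and $\kappa\ge1$, we have shown that $V_\alpha^*-g^*/\alpha$ can be unbounded, but we do not decide whether $u_\alpha$ must converge.
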